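# Complete Contract-Based Synthesis for Acyclic Boolean Networks: How Many Assumption-Guarantee Pairs Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the decomposition of a global assumption-guarantee contract over an acyclic network of memoryless Boolean subsystems. Sahin and Ozay gave an algorithm that assigns one assumption-guarantee pair to each subsystem. They proved it complete when the assumption and the guarantee are conjunctions of local formulas and the network is a forest. We remove all three conditions and determine how many pairs are then needed. Every realizable contract has a decomposition in which the number of pairs of each subsystem is bounded by an explicit function of link widths and minimum cuts. When subsystems may have arbitrary private inputs, this bound is optimal in the worst case on every architecture, up to a factor that depends only on the numbers of subsystems and guarantee clauses. In the same setting, one pair per subsystem always suffices exactly when a dependency graph has at most one path from each vertex to each guarantee clause. This is also exactly when the algorithm of Sahin and Ozay, run with full backtracking, is complete. The bounds concern the number of pairs; the search for controllers remains doubly exponential.

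## I. Introduction

A networked control system is easier to build and maintain when each subsystem has its own contract and these contracts together imply the global requirement. Controllers can then be designed separately, and a subsystem can be exchanged without revisiting the others. For temporal specifications, the feasibility of distributed synthesis is known to depend on the architecture [2], [3], [4].

Sahin and Ozay [1] studied the construction of local contracts for memoryless Boolean networks. Their algorithm gives each subsystem one assumption on its inputs and one guarantee on its outputs. Their completeness theorem [1, Theorem 3] has three hypotheses: the assumption is a conjunction of local assumptions, the guarantee is a conjunction of local guarantees, and the system graph is a forest. They show by examples that the algorithm can fail otherwise. Their problem statement allows several pairs in a local contract, but they do not determine how many are needed.

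Some decomposition of a realizable contract always exists, since a local contract can spell out the behavior of its controller. We determine the number of pairs, for every acyclic architecture.

1. **Completeness without the three hypotheses (Theorem 3).** Suppose a component reads $w$ outputs of a subsystem $S_i$. Let $\kappa$ be the size of a minimum cut between that component and the inputs of $S_i$, in a graph defined in Section III. Let $\mu_i$ be the largest value of $\min\{w,2^\kappa\}$. Every realizable contract has a decomposition with $O(\mu_i)$ pairs at every $S_i$.
2. **Matching lower bounds (Theorem 1, Corollary 1).** If subsystems may have private inputs, then on every architecture some instance needs $\Omega(\mu_i)$ pairs at $S_i$. If also all wires have at least logarithmic width, the worst case is $m_i+\frac12\log_2m_i+O(1)$, where $m_i>0$ counts certain critical outputs of $S_i$.
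3. **The exact range of single pairs (Theorem 4).** A unique-path condition is necessary and sufficient for one pair per subsystem to be enough on all instances. It also characterizes completeness of the algorithm of [1] with full backtracking. The condition permits coupled assumptions, coupled guarantees and undirected cycles.

All constants above depend only on the numbers of subsystems and guarantee clauses.

Single pairs correspond to the stateless assume-guarantee interfaces of [5], and unrestricted local contracts to the relational interfaces of [6]. Recently, Kanno, Hoshino and Hatanaka [7] characterized when a given family of contracts correctly decomposes a conjunction of local temporal specifications. We know of no earlier tight bounds on the number of pairs, and [1] is the closest work.

Several of our tools are classical. The upper bound applies the idea of weakest assumptions [8] to parts of the network and combines it with uncrossing of cuts [12]. The lower bound uses an index function, as in communication complexity [9]. The use of Sperner's theorem to count rectangles covering the complement of a diagonal is due to de Caen, Gregory and Pullman [10].

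## II. Preliminaries

### A. Notation

Let $\mathbb B=\{True,False\}$, and let $V_X$ be the set of valuations of a set $X$ of Boolean variables. We identify a Boolean function with its satisfying set. For $m\ge0$, put
$$\sigma(m)=\min\Big\{p\ge 0:\binom{p}{\lfloor p/2\rfloor}\ge2^m\Big\}.$$
Then $\sigma(0)=0$, $\sigma(1)=2$ and $m\le\sigma(m)\le2m$. Stirling's formula gives $\sigma(m)=m+\frac12\log_2m+O(1)$ for $m\geq1$.

Sperner's theorem [11] states that a family of pairwise incomparable subsets of a $p$-element set has at most $\binom p{\lfloor p/2\rfloor}$ members.

### B. Boolean systems and networks

**Definition 1.** An *architecture* consists of a finite set of Boolean variables and finitely many *components* of three kinds.

- There are *subsystems* $S_1,\dots,S_n$, where $S_i$ has inputs $E_i$ and outputs $Y_i$. The sets $Y_i$ are pairwise disjoint, and $E_i\cap Y_j=\emptyset$ for $j\ge i$. A variable in no $Y_i$ is *external*.
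- There are *assumption clauses*, each with a nonempty scope of external variables.
- There are $q\ge1$ *guarantee clauses*, each with an arbitrary scope.

A subsystem *reads* its inputs and *writes* its outputs. A guarantee clause reads its scope. A subsystem *touches* its inputs and outputs, and a clause touches its scope. A *wire* is a maximal set of variables that have the same writer (or none) and are touched by the same components.

**Definition 2.** An *instance* of an architecture gives each $S_i$ any finite sets $U_i$ of control inputs and $Z_i$ of *private inputs*, and a function
$$f_i:V_{U_i}\times V_{E_i\cup Z_i}\to V_{Y_i}.$$
Private inputs are set freely by the environment and are touched only by $S_i$. The instance also gives each clause an arbitrary Boolean function of its scope. We write $A$ for the conjunction of the assumption clauses, and $G=\bigwedge_tG_t$ for that of the guarantee clauses. We require $A$ to be satisfiable.

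An architecture is *standard* if each external variable is read by exactly one subsystem and guarantee clauses read only outputs. The algorithm of [1] is defined for standard architectures. Our definition also covers global contracts with several pairs, since each implication can be made a guarantee clause.

### C. Graph theory

A *block* is a class of external variables under the equivalence relation generated by lying in a common assumption clause. The *dependency graph* is the simple directed graph whose vertices are the blocks, subsystems and guarantee clauses. It has an edge $a\to b$ if $b$ reads a variable that belongs to, or is written by, $a$. This graph is acyclic.

The architecture has the *unique-path property* if there is at most one directed path from any vertex to any guarantee clause.

A *route* is a sequence $c_0,v_1,c_1,\dots,v_l,c_l$ of distinct components and distinct variables in which $v_r$ is touched by $c_{r-1}$ and $c_r$. Routes ignore the direction of signals.

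We use Menger's theorem [12] in the following form. Within any given sets of components and variables, consider routes from $a$ to $b$ with pairwise disjoint variables. Their maximum number equals the minimum, over sets $R$ of components with $b\in R$ and $a\notin R$, of the number of variables touched both from inside and from outside $R$.

### D. Specifications and control protocols

A *behavior* is a valuation of the variables of the architecture and of the private inputs. We write $e_i$ and $y_i$ for its restrictions to $E_i\cup Z_i$ and $Y_i$. A family of relations $C_i(e_i,y_i)$ is *safe* if every behavior that satisfies $A$ and all the $C_i$ satisfies $G$.

A *controller* for $S_i$ is a map $\pi_i:V_{E_i\cup Z_i}\to V_{U_i}$. Its closed-loop map is $h_i(e)=f_i(\pi_i(e),e)$. A *run* is a behavior that satisfies $A$ and has $y_i=h_i(e_i)$ for all $i$. Controllers *realize* the instance if every run satisfies $G$, that is, if the graphs of the $h_i$ form a safe family.

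A *local contract with $p\ge1$ pairs* $[A_l,G_l]$ is a relation
$$\mathbb C_i(e_i,y_i)=\bigwedge_{l=1}^p\big(A_l(e_i)\to G_l(y_i)\big).$$
A controller satisfies it if $\mathbb C_i(e,h_i(e))$ holds for all $e$.

## III. Problem Statement

**Problem 1.** Given an instance, find a *decomposition*: a safe family of local contracts together with controllers that satisfy them.

This is Problem 2 of [1], with safety made explicit. Safety is what the soundness proof in [1] establishes, and it is what allows subsystems to be exchanged.

For a fixed architecture, let $p_i$ be the least $p$ such that every realizable instance has a decomposition in which $\mathbb C_i$ has at most $p$ pairs. We now define the quantities that govern $p_i$.

For a guarantee clause $t$, let $\mathcal D_t$ consist of $t$, the subsystems with a directed path to $t$, and all assumption clauses. With $i$ and $t$ fixed, the *boundary* $\partial R$ of $R\subseteq\mathcal D_t$ is the set of variables **outside $Y_i$** that are touched both by a member of $R$ and by a member of $\mathcal D_t\setminus R$.

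A *child* of $S_i$ is a component that reads an output of $S_i$. There are at most $n+q$ children.

**Definition 3.** Let $w(i,c)$ be the number of outputs of $S_i$ read by the child $c$. For each $t$ with $c\in\mathcal D_t$, let
$$\kappa(i,c,t)=\min\big\{|\partial R|:\ c\in R\subseteq\mathcal D_t\setminus\{S_i\}\big\}.$$
Put
$$\mu_i=\max_{c,t}\ \min\big\{w(i,c),\,2^{\kappa(i,c,t)}\big\},$$
with $\mu_i=1$ if there is no such pair $(c,t)$. An output of $S_i$ is *critical* if it is read by a child $c$ with $\kappa(i,c,t)>0$ for some $t$. Let $m_i$ be the number of critical outputs.

These numbers depend only on the architecture and can be computed by maximum flows. We first show that they limit every method for Problem 1.

**Theorem 1 (Lower bounds).** For every architecture and every $i$, with instances as in Definition 2:

(a) $p_i\ge2^{-n}\mu_i$.

(b) If $m_i>0$ and every wire has at least $(n+q)(2+\lceil\log_2m_i\rceil)$ variables, then $p_i\ge\sigma(m_i-n-q)$.

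The proof uses two lemmas.

**Lemma 1.** Consider an instance without control inputs and a set $\mathcal Y\subseteq V_{Y_i}$ of size $2^m$. Suppose that for each ordered pair of distinct $y,y'\in\mathcal Y$ there is a behavior that

- satisfies $A$ and violates $G$,
- has $y_j=f_j(e_j)$ for all $j\ne i$, and
- has $f_i(e_i)=y$ and $y_i=y'$.

Then $\mathbb C_i$ has at least $\sigma(m)$ pairs in every decomposition.

*Proof.* Let $J(y)$ be the set of pairs of $\mathbb C_i$ whose guarantee holds at $y$. The behavior given for $(y,y')$ satisfies every $\mathbb C_j$ with $j\ne i$. By safety it violates $\mathbb C_i$. So some pair has its assumption true at $e_i$ and its guarantee false at $y'$.

Since $S_i$ satisfies its contract, that guarantee is true at $f_i(e_i)=y$. Hence $J(y)\not\subseteq J(y')$. The $2^m$ sets $J(y)$ are therefore pairwise incomparable, and Sperner's theorem applies. ∎

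A *probe* for $S_i$ consists of a guarantee clause $t$, a child $c\in\mathcal D_t$, and the following variables, all distinct:

- a nonempty set $D$ of *data variables* among the outputs of $S_i$ read by $c$;
- for each subsystem in $\mathcal D_t$, one output called its *flag*, with a chosen *receiver* in $\mathcal D_t$ that reads it;
- the variables of $k$ routes from $S_i$ to $c$, where $2^k\ge2|D|$, that use only components of $\mathcal D_t$ and variables outside $Y_i$.

Every subsystem in $\mathcal D_t$ has an output that can serve as a flag. By acyclicity, passing repeatedly from a subsystem to the receiver of its flag ends at $t$.

**Lemma 2.** If $S_i$ has probes with pairwise disjoint variables and $m$ data variables in total, then $p_i\ge\sigma(m)$.

*Proof.* We build an instance without control inputs, treating each probe separately. Each clause is the conjunction of the requirements that the probes place on it. Unused outputs are constantly $False$.

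*Routes.* For each route, give every subsystem one new private input. Let $v$ be a variable of the route written by $S_j$. If $S_j$ is an inner component of the route whose two neighbors are $v$ and an input $v'$ of $S_j$, then $S_j$ copies $v'$ to $v$. Otherwise it copies its new private input to $v$.

An inner assumption clause requires its two neighbors to be equal. An inner component that reads both of its neighbors *compares* them. Thus, in a run, consecutive variables of a route can differ only where they are compared.

*Data.* Fix a surjection $\iota:\mathbb B^k\to D\times\mathbb B$. Let $s$ and $s'$ list the values of the first and of the last variables of the $k$ routes. The subsystem $S_i$ reads $s$. The component $c$ has access to $s'$, because each last variable is read by $c$ or is a copy of one of its private inputs.

Give $S_i$ further private inputs $z\in\mathbb B^D$. If $\iota(s)=(d,b)$, then $S_i$ writes $z$ to $D$, except that $d$ receives the value $b$. Say that $c$ *objects* if $\iota(s')=(d',b')$ and the value of $d'$ is not $b'$.

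*Flags.* A subsystem sets its flag to $True$ exactly when all its comparisons give equality, all flags it receives are $True$, and, if it is $c$, it objects. The clause $t$ requires that the same condition, evaluated at $t$, be false.

If a run violated this requirement, all comparisons would give equality and $c$ would object. But equality in all comparisons gives $s=s'$, and then $c$ does not object. So the instance is realizable.

For a valuation $a$ of all $m$ data variables, let $y(a)$ be the output of $S_i$ with data $a$, all flags $True$ and all other variables $False$. We apply Lemma 1 to these $2^m$ outputs.

Let $a\ne a'$. In each probe choose $d\in D$, with $a_d\ne a'_d$ if possible, and choose $s$ with $\iota(s)=(d,a_d)$. Define a behavior as follows.

- All variables of the $r$-th route, and the private inputs introduced for it, get the value $s_r$.
- The private inputs $z$ get the value $a|_D$, and $y_i=y(a')$.
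- The remaining external variables are $False$.
- The remaining outputs are computed by the functions $f_j$ in increasing order of $j$.

This behavior satisfies $A$ and obeys $f_j$ for all $j\neq i$, and all comparisons give equality. No child of $S_i$ has a path to $S_i$, so all flags received by $S_i$ are $True$. Hence $f_i(e_i)=y(a)$.

In a probe with $a_d\ne a'_d$, the child objects and all flags are $True$. So $G$ is violated, and Lemma 1 applies. ∎

*Proof of Theorem 1.* (a) We may assume $\mu_i>2^n$, since $p_i\geq1$. Take $c$ and $t$ attaining $\mu_i$, with values $w$ and $\kappa$. Then $w>2^n$ and $\kappa>n$.

Choose flags. One lies in $Y_i$ and at most $n-1$ lie outside it. By Menger's theorem there are $k=\kappa-n+1$ routes from $S_i$ to $c$ in $\mathcal D_t$, with disjoint variables, that avoid $Y_i$ and the flags. We may therefore take $\min\{w-1,2^{\kappa-n}\}\ge2^{-n}\mu_i$ data variables. Lemma 2 and $\sigma(m)\ge m$ give the claim.

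(b) Put $k=1+\lceil\log_2m_i\rceil$. For each child $c$ with $\kappa(i,c,t)>0$ for some $t$, fix such a $t$ and a shortest route from $S_i$ to $c$ in $\mathcal D_t$ avoiding $Y_i$. Being shortest, this route meets each wire at most once.

Variables of one wire are interchangeable. Hence $k$ copies of the route and a set of flags take at most $k+1$ variables from each wire. By the width hypothesis, these choices can be made disjointly for all such children.

At most $n+q$ outputs of $S_i$ are used as flags. Assign every other critical output, as a data variable, to one of these children that reads it. Discard the children that receive none. Lemma 2 applies with $m\ge m_i-n-q$. ∎

## IV. Algorithm

The algorithm has two stages. The first removes leaves one at a time, as in [1], but searches over input-output relations. The second starts from the resulting controllers and replaces their closed-loop maps, one at a time, by contracts with few pairs.

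**Algorithm 1.** Decompose$(S,[A,G])$

1. Run Search$(n,G)$. If it fails, return $False$.
2. For every $i$, let $C_i$ be the graph of the closed-loop map $h_i$.
3. For $i=1,\dots,n$, replace $C_i$ by whichever of the contracts in Propositions 2 and 3 has fewer pairs.
4. Return the contracts and the controllers.

### A. Finding controllers

Search$(0,H)$ succeeds if and only if $A\to H$ is valid. For $j\ge1$, Search$(j,H)$ runs through the relations $C\subseteq V_{E_j}\times V_{Y_j}$ for which the quantified satisfiability (QSAT) problem
$$\forall e\in V_{E_j}\ \forall z\in V_{Z_j}\ \exists u\in V_{U_j}:\ C\big(e,f_j(u,e,z)\big)\tag{1}$$
is true. For each, it takes a controller $\pi_j$ witnessing (1) and calls Search$\big(j-1,\ \forall y_j\,(C\to H)\big)$. It succeeds as soon as one call succeeds.

**Proposition 1.** Search$(n,G)$ succeeds if and only if the instance is realizable, and then its controllers realize the instance.

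*Proof.* The relation chosen for $S_j$ mentions no output of a later subsystem. So the final test of a branch says exactly that the chosen relations are safe. The controllers enforce these relations, and thus realize the instance when the test succeeds.

Conversely, given realizing controllers, let the relation for $S_j$ consist of all pairs $(e,h_j(e,z))$. It satisfies (1). A valuation satisfying $A$ and all these relations becomes a run after a suitable choice of private inputs, so it satisfies $G$. This branch succeeds. ∎

### B. Contracts from critical outputs

In this subsection and the next, fix $i$ and assume the following invariant:

> (I) The family $(C_j)$ is safe, each $C_j$ contains the graph of $h_j$, and $C_i$ equals the graph of $h_i$.

Fix also a guarantee clause $t$. Give each member of $\mathcal D_t\setminus\{S_i\}$ a *constraint*. For a subsystem $S_j$ it is $C_j$, for an assumption clause it is the clause itself, and for $t$ it is $\neg G_t$. A *$t$-failure* is a behavior satisfying all these constraints. Nothing is required of $S_i$.

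**Lemma 3.** If a $t$-failure exists, then $S_i\in\mathcal D_t$, and every $t$-failure has $y_i\ne h_i(e_i)$.

*Proof.* Otherwise take a $t$-failure contradicting the statement. Recompute the outputs of all subsystems outside $\mathcal D_t$ by their maps $h_j$, in increasing order. No member of $\mathcal D_t$ touches these outputs. The result satisfies $A$ and all the $C_j$ but violates $G_t$, contrary to (I). ∎

For a Boolean function $F$ on $V_{Y_i}$, let $\langle F\rangle$ denote the pair $[F\circ h_i,\,F]$. The controller $\pi_i$ satisfies every such pair. A set of pairs *pins* a set of outputs if it forces $y_i$ and $h_i(e_i)$ to agree on them.

**Lemma 4.** Any $m$ outputs of $S_i$ can be pinned by $\sigma(m)$ pairs of the form $\langle F\rangle$.

*Proof.* Let $p=\sigma(m)$. Assign distinct $\lfloor p/2\rfloor$-element subsets of $\{1,\dots,p\}$ to the valuations of these outputs. Let $F_l(y)$ say that $l$ belongs to the set assigned to $y$. The pairs $\langle F_l\rangle$ say that the set of $h_i(e_i)$ is contained in the set of $y_i$. The two sets have the same size, so they coincide. ∎

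**Proposition 2.** Under (I), $C_i$ can be replaced, preserving safety, by a contract with $1+\sigma(m_i)$ pairs that $\pi_i$ satisfies.

*Proof.* Let $\mathcal E$ be the set of values of $e_i$ in behaviors satisfying $A$ and all the $C_j$. Take the pair $[\mathcal E,h_i(\mathcal E)]$, and pin the critical outputs by Lemma 4. The controller $\pi_i$ satisfies this contract.

Suppose a behavior $\rho$ satisfies $A$ and the new family but violates $G_t$. It is a $t$-failure, so $S_i\in\mathcal D_t$. Let $e$ and $y$ be its input and output at $S_i$. Recomputing the outputs of $S_i,\dots,S_n$ by their closed-loop maps shows that $e\in\mathcal E$.

Let $R$ consist of $t$ and the components joined to it by routes in $\mathcal D_t$ that avoid $Y_i$. Then $\partial R=\emptyset$. Every child of $S_i$ in $\mathcal D_t$ lies in $R$, because a directed path from a child to $t$ does not pass through $S_i$.

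*Case 1: $S_i\in R$.* Each child $c\in\mathcal D_t$ is joined to $S_i$ by such a route, so $\kappa(i,c,t)>0$. All outputs of $S_i$ read in $\mathcal D_t$ are therefore pinned. Replacing $y$ by $h_i(e)$ leaves a $t$-failure, contradicting Lemma 3.

*Case 2: $S_i\notin R$.* The first pair gives $y=h_i(e')$ for some $e'\in\mathcal E$. Let $\rho'$ be a behavior witnessing $e'\in\mathcal E$. Both $\rho$ and $\rho'$ have output $y$ at $S_i$.

Use $\rho$ on the variables touched by $R$, and $\rho'$ on the others. Since $\partial R=\emptyset$, members of $R$ see their values in $\rho$, and the other members of $\mathcal D_t$ see their values in $\rho'$. As $t\in R$, the result is a $t$-failure. It has input $e'$ and output $h_i(e')$ at $S_i$, again contradicting Lemma 3. ∎

### C. Contracts from minimum cuts

When a child reads many outputs but lies behind a small cut, it is cheaper to describe what can cross the cut. To do this for several children at once, we need the regions behind their cuts to be disjoint.

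**Lemma 5.** Any sets $R_1,\dots,R_r\subseteq\mathcal D_t$ can be replaced by pairwise disjoint, possibly empty, subsets with the same union, without increasing any $|\partial R_l|$.

*Proof.* For any $R$ and $R'$,
$$|\partial(R\setminus R')|+|\partial(R'\setminus R)|\le|\partial R|+|\partial R'|.\tag{2}$$
Indeed, a variable in $\partial(R\setminus R')$ is touched from $R\setminus R'$, and also either from outside $R$ or from $R\cap R'$. So it lies in $\partial R$ or in $\partial R'$. The same holds with $R$ and $R'$ exchanged. A variable counted twice on the left is touched from both $R\setminus R'$ and $R'\setminus R$, so it is counted twice on the right.

If two of the sets meet, (2) lets us remove their intersection from one of them without increasing the size of its boundary. The union is unchanged and the total size drops, so the process terminates. ∎

**Proposition 3.** Under (I), $C_i$ can be replaced, preserving safety, by a contract with at most $2q(n+q)\mu_i$ pairs that $\pi_i$ satisfies.

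*Proof.* Call a child $c$ *narrow* if $w(i,c)\le\mu_i$, and *wide* otherwise. Pin the outputs read by each narrow child, using at most $2\mu_i$ pairs per child.

Now fix $t$. A wide child $c\in\mathcal D_t$ has $2^{\kappa(i,c,t)}\le\mu_i$. Take a minimizing set for each such child and apply Lemma 5. This gives disjoint *regions* $R\subseteq\mathcal D_t\setminus\{S_i\}$, at most one per wide child. They cover the wide children in $\mathcal D_t$ and satisfy $2^{|\partial R|}\le\mu_i$.

For each region $R$ and each $s\in V_{\partial R}$, define $F_{t,R,s}(y)$ to be true if and only if **no** behavior with value $s$ on $\partial R$ and value $y$ on $Y_i$ satisfies all constraints of the members of $R$. Add the pair $\langle F_{t,R,s}\rangle$.

Over all $t$, this adds at most $q\mu_i$ pairs per wide child, which gives the stated count. If there are no pairs at all, use $[True,True]$. The controller $\pi_i$ satisfies every pair.

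For safety, it suffices to show that no $t$-failure $\rho$ satisfies the new contract. Suppose one does, with input $e$ and output $y$ at $S_i$. By Lemma 3, $S_i\in\mathcal D_t$.

For each region $R$ of $t$, let $s$ be the value of $\rho$ on $\partial R$. The behavior $\rho$ shows that $F_{t,R,s}(y)$ is false. By the contract, $F_{t,R,s}(h_i(e))$ is false too. So some behavior $\rho_R$ satisfies the constraints of $R$, agrees with $\rho$ on $\partial R$, and has value $h_i(e)$ on $Y_i$.

Modify $\rho$ in two ways. First set $Y_i$ to $h_i(e)$. Then, for each region $R$, use $\rho_R$ on the variables touched by $R$ that lie outside $\partial R\cup Y_i$. No member of $\mathcal D_t\setminus R$ touches those variables. The modifications therefore do not conflict, and they leave $e$ unchanged.

The constraints in each region hold by the choice of $\rho_R$. A member of $\mathcal D_t\setminus\{S_i\}$ outside all regions is not a wide child. Any outputs of $S_i$ that it reads are pinned, so it sees no change. We have obtained a $t$-failure with $y_i=h_i(e_i)$, contradicting Lemma 3. ∎

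### D. Algorithm Analysis

**Theorem 2 (Soundness).** Any contracts and controllers returned by Algorithm 1 form a decomposition.

*Proof.* By Proposition 1, the family in line 2 is safe. By Propositions 2 and 3, each replacement keeps the family safe and keeps the graph of $h_i$ inside $C_i$. So (I) holds at every iteration, and the final family is safe and satisfied by the controllers. ∎

**Theorem 3 (Completeness).** On every realizable instance of every architecture, Algorithm 1 returns a decomposition in which, simultaneously for all $i$, the contract of $S_i$ has at most
$$\min\big\{\,1+\sigma(m_i),\ \ 2q(n+q)\mu_i\,\big\}$$
pairs. In particular, a subsystem without critical outputs gets a single pair.

*Proof.* Line 1 succeeds by Proposition 1, and the result is a decomposition by Theorem 2. The bounds of Propositions 2 and 3 depend only on the architecture, so earlier replacements do not affect them. ∎

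Theorems 1 and 3 together give the following.

**Corollary 1.** For every architecture, with instances as in Definition 2,
$$2^{-n}\mu_i\le p_i\le2q(n+q)\mu_i.$$
Under the hypotheses of Theorem 1(b),
$$p_i=m_i+\tfrac12\log_2m_i+O(n+q).$$

We finally return to single pairs. The algorithm of [1] is recalled in the Appendix. As printed, its line 7 abandons all remaining choices of local guarantee once one choice has an empty least restrictive assumption. By *full backtracking* we mean that only the current choice is discarded.

**Theorem 4 (Single pairs).** For any architecture, with instances as in Definition 2, the following are equivalent.

1. The architecture has the unique-path property.
2. No subsystem has a critical output.
3. Every realizable instance has a decomposition with one pair per subsystem.

For a standard architecture they are also equivalent to:

4. The algorithm of [1], with full backtracking, succeeds on every realizable instance.

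*Proof.* $1\Rightarrow2$. Suppose $\kappa(i,c,t)>0$. Let $P$ consist of $S_i$, the subsystems with a path to $S_i$, and the assumption clauses of the blocks with a path to $S_i$. Since $c\notin P$, some variable $v\notin Y_i$ is touched both from $P$ and by a component $b\in\mathcal D_t\setminus P$.

Let $a$ be the block or the writer of $v$. Then $a\neq S_i$, and $a$ has a path to $S_i$. Since $b\notin P$, the component $b$ is neither the writer of $v$ nor an assumption clause. So $b$ reads $v$. It has a path to $t$ (possibly trivial) but none to $S_i$. Hence $a$ has one path to $t$ through $S_i$ and another avoiding $S_i$.

$2\Rightarrow3$. This follows from Theorem 3.

$3\Rightarrow1$. Suppose two distinct paths lead from one vertex to a guarantee clause $t$. Then there are vertices $a$ and $b$, two distinct internally disjoint paths from $a$ to $b$, and a possibly trivial path from $b$ to $t$. One of the first two paths has an inner vertex, which is a subsystem $S_i$.

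We build an instance without control inputs. If $a$ is a block, its assumption clauses force all its variables to be equal. If $a$ is a subsystem, it writes one private input to all its outputs. Each inner subsystem of the two paths copies this bit from its predecessor to all its outputs. The vertex $b$ tests the two arriving bits for equality. The result is copied along the third path, and $G_t$ requires it to be $True$. All other outputs are constant, and all other clauses are $True$.

This instance is realizable. For either value of the bit, if $S_i$ alone negates its outputs, then $G_t$ fails. By Lemma 1, $S_i$ needs $\sigma(1)=2$ pairs.

The implications $1\Rightarrow4\Rightarrow3$ are proved in the Appendix. ∎

Under the first two hypotheses of [1, Theorem 3], each subsystem has its own assumption clause and its own guarantee clause. The unique-path property then says that the system graph has at most one directed path between any two subsystems. So Theorem 4 contains that result. The definition of a forest in [1] can be read as allowing several parents, although the proof there uses a single parent. Theorem 4 covers both readings.

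**Remark 1.** The first stage of Algorithm 1 is exhaustive. It solves at most $\sum_j2^{2^{|E_j|+|Y_j|}}$ distinct problems of the form (1), whatever the numbers of control and private inputs. The second stage takes singly exponential time, by enumerating behaviors, and applies to realizing controllers obtained by any method.

The NEXPTIME-hard instances of [1, Theorem 1] have two unconnected subsystems, no assumption and one guarantee clause, so they have the unique-path property. Unless EXPTIME = NEXPTIME, no complete algorithm therefore runs in singly exponential time, even on the architectures of Theorem 4.

## V. Illustrative Examples

In these examples each subsystem has its own external inputs, its own assumption clause and its own guarantee clause. Different links carry different variables, and $w_{ij}$ is the number of variables on the link $S_i\to S_j$.

**Example 1.** Let each of $S_1,S_2$ feed each of $S_3,S_4$, and let $S_5$ be unconnected. Add an assumption clause coupling the external inputs of $S_1$ and $S_5$, and a guarantee clause coupling the outputs of $S_2$ and $S_5$. Neither the assumption nor the guarantee is local, and the system graph has an undirected cycle. The unique-path property still holds, so one pair per subsystem suffices.

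**Example 2.** Consider the triangle $S_1\to S_2\to S_3$, $S_1\to S_3$, which is the system graph of [1, Example 4]. Only $S_2$ has critical outputs. A minimum cut between $S_3$ and the inputs of $S_2$ removes one of the two links leaving $S_1$. Hence
$$p_1=p_3=1,\qquad p_2=\Theta\big(\min\{w_{23},\,2^{w_{12}},\,2^{w_{13}}\}\big).$$
If every link and every other wire has $N$ variables, then $p_2=N+\frac12\log_2N+O(1)$.

**Example 3.** Consider $S_1\to S_2\to S_3\to S_4$ with the extra link $S_1\to S_4$. Let $w_{23}=2^k$, and let the other links have $k$ variables. Then $p_2=\Theta(2^k)$, although $S_2$ receives only $k$ bits from $S_1$ and only $k$ bits pass from $S_3$ to $S_4$. The routes responsible run through $S_2,S_1,S_4,S_3$ and traverse two links backwards. This is why the cuts in Definition 3 ignore direction.

## VI. Conclusion

Every realizable contract on an acyclic Boolean network has a decomposition whose number of pairs is governed by link widths and minimum cuts. With private inputs allowed, the bound is tight on every architecture up to a factor depending only on $n$ and $q$. Single pairs always suffice exactly under the unique-path property.

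Three questions remain open here. The dependence on $n$ and $q$ in Corollary 1 may not be optimal. The lower bounds use private inputs, and fewer pairs may suffice without them. Finally, we have not bounded the sizes of the formulas inside the pairs.

## Appendix

### The algorithm of Sahin and Ozay

Fix an instance of a standard architecture. Let $Q_j$ be the set of values that the external and private inputs of $S_j$ take under $A$.

Given a guarantee $H$ on the outputs, initially $G$, the algorithm of [1] picks a leaf $S_j$. It runs through the maximal nonempty rectangles $B\times B'\subseteq H$, where $B\subseteq V_{Y_j}$ and $B'$ is a set of valuations of the other outputs. For each rectangle it computes the least restrictive assumption $\lambda$. This is the set of internal inputs of $S_j$ from which, for every element of $Q_j$, some control puts $y_j$ in $B$.

If $\lambda\neq\emptyset$, the algorithm deletes $S_j$ and recurses with the guarantee $B'\wedge\lambda$. With full backtracking, it succeeds if some recursive call succeeds. A call on the empty network succeeds.

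A *box* for $H$ is a family of nonempty sets $B_j\subseteq V_{Y_j}$ with two properties:

(i) $\prod_jB_j\subseteq H$.

(ii) For every $j$, every element of $Q_j$, and every choice of outputs $y_l\in B_l$ of the parents of $S_j$, some control puts $y_j$ in $B_j$.

**Proposition 4.** With full backtracking, the algorithm succeeds if and only if a box exists.

*Proof.* We use induction on the number of subsystems. The empty network is reached only with the guarantee $True$, for which the empty family is a box.

Given a box, extend $B_j\times\prod_{l\ne j}B_l$ to a maximal rectangle $B\times B'$. By (ii) and $B_j\subseteq B$, every point of $\prod_{l\ne j}B_l$ satisfies $\lambda$. So $\lambda\ne\emptyset$, and $(B_l)_{l\ne j}$ is a box for $B'\wedge\lambda$. This call succeeds.

Conversely, a successful call has a box $(B_l)_{l\ne j}$ for $B'\wedge\lambda$. Add $B_j=B$. Then (i) holds for $H$. Since the sets are nonempty, every choice of outputs of the parents of $S_j$ extends to a point of $\prod_{l\ne j}B_l$, and hence satisfies $\lambda$. This gives (ii). ∎

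*Proof of $4\Rightarrow3$ in Theorem 4.* Take a box for $G$. Give $S_j$ one pair with guarantee $B_j$, whose assumption is the set of inputs described in (ii). By (ii), some controller satisfies this pair. By induction on $j$, a behavior satisfying $A$ and these contracts has $y_j\in B_j$ for all $j$. By (i), it satisfies $G$. ∎

*Proof of $1\Rightarrow4$ in Theorem 4.* Fix realizing controllers. If $S_j$ has a path to a guarantee clause, let $B_j$ be the set of its outputs in runs. Otherwise let $B_j=V_{Y_j}$, for which (ii) is trivial.

Let $b$ be a guarantee clause, or a subsystem with a path to one. By the unique-path property, the in-neighbors of $b$ have pairwise disjoint sets of ancestors, where each vertex counts as its own ancestor. The value of a vertex in a run depends only on the blocks and private inputs of its ancestors. Moreover, $A$ is a product over the blocks and leaves private inputs free. Hence every combination of attainable values of the in-neighbors of $b$, and of the private inputs of $b$, occurs in a single run.

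For guarantee clauses this proves (i), and for subsystems it proves (ii). So a box exists, and Proposition 4 applies. ∎
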